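\documentclass{amsart}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\A}{\mathbb{A}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\tc}{\mathfrak{t}}

\begin{document}

\title{Tree cumulants and the classification of toric tree models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two changes of coordinates are known to turn Markov models on trees into toric varieties: the Fourier transform for group-based models, and tree cumulants for two hidden states. We show that tree cumulants are optimal for any number of states. If a model on a trivalent tree is toric in some polynomial, analytic or formal coordinates around a product distribution, then it is globally toric in linear combinations of tree cumulants. We then determine which general Markov models, secant varieties of Segre varieties, equivariant models and time-reversible models are toric. The list contains new models, such as the stationary Kimura model with a gap state. It excludes the strand symmetric model, the generic Tamura--Nei model and all higher secant varieties that do not fill their space. Finally, we prove that every tree model with binary variables is a determinantal point process, and that this fails with three hidden states.
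\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

A statistical model is much easier to analyze when it is toric, that is, parametrized by monomials. Its equations and singularities can then be read off from a set of lattice points. Models with hidden variables are rarely toric in the probabilities, but they may become toric in other coordinates. For group-based models on trees this is achieved by the Fourier transform \cite{ES,SS,Mi}. For the two-state general Markov model it is achieved by the tree cumulants of Zwiernik and Smith \cite{ZS}, which are nonlinear. Zwiernik \cite{Z} placed them in the larger family of $L$-cumulants, with the aim of designing coordinates to fit a given model. Such coordinates also make the tangential variety and the secant line variety of a Segre variety toric \cite{SZ,MOZ}.

It has been unclear how far this programme goes, and in particular whether it reaches hidden variables with more than two states; see \cite[Section~7]{ZS}. The tests of \cite{MP,KV} concern linear changes of coordinates, so they cannot exclude that some unknown kind of cumulant works. In this paper we settle the question for the standard families of tree models.

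Our setting is as follows. Let $X=(X_1,\ldots,X_n)$, where $n\geq3$ and each $X_i$ takes finitely many values, at least two. Let $F_i$ be the space of complex functions of $X_i$, and let $\A$ be the affine space of complex arrays $P=[p(x)]$ whose entries sum to one. Let $T$ be a tree with leaves $[n]=\{1,\ldots,n\}$ and inner nodes of valency at least three, rooted at an inner node. A Markov process $(Y_v)$ on $T$ is given by a root distribution and a transition matrix for each edge, and we observe $X_i=Y_i$ at the leaves. By a \emph{model} we mean the Zariski closure $V\subseteq\A$ of the distributions of $X$ in one of the following families.
\begin{itemize}
\item[(M1)] In the \emph{general Markov model} the inner nodes have $k\geq2$ states and there are no other constraints. For a star tree, $V$ is an affine chart of the $k$th secant variety of a Segre variety.
\item[(M2)] In an \emph{equivariant model} \cite{DK} all nodes have the same set of states $\Sigma$, which is permuted by a group $G$. The root distribution is $G$-invariant and the transition matrices commute with $G$. In the \emph{stationary} equivariant model, every node has in addition a fixed positive $G$-invariant distribution $\pi$.
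\item[(M3)] In a \emph{time-reversible model} \cite{AR,CHT} every node has a fixed positive distribution $\pi$ on $\Sigma$. We fix a decomposition $U_1\oplus\cdots\oplus U_m$ of the real functions of mean zero, orthogonal in $L^2(\pi)$, and require each transition matrix to act by a scalar on each $U_a$.
\end{itemize}

Fix a positive distribution $\pi_i$ for each $X_i$, and let $o=\pi_1\otimes\cdots\otimes\pi_n$. In (M2) we take all $\pi_i$ equal and $G$-invariant, and whenever $\pi$ is prescribed we take $\pi_i=\pi$. Then $o\in V$.

\begin{defn}
A variety is \emph{toric in given coordinates} if it is the closure of the image of a map whose coordinates are scalar multiples of Laurent monomials. It is \emph{toric near $o$} if its completed local ring at $o$ is isomorphic to that of an affine toric variety, not necessarily normal, at some point.
\end{defn}

The second property holds as soon as $V$ is toric in any coordinates that are valid around $o$, whether polynomial, rational or analytic. Our main result, Theorem~\ref{th:main}, says that on a trivalent tree it forces $V$ to be toric in linear combinations of tree cumulants. The same method gives the following classification.
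\begin{itemize}
\item A general Markov model is toric near $o$ if and only if $k=2$ or $V=\A$ (Theorem~\ref{th:gm}).
\item A time-reversible model on a trivalent tree is toric near $o$ if and only if certain explicit tensors are linearly independent. When all $U_a$ are lines and $n\geq4$, this means that the model is built from the characters of one or two groups $\Z_2^p$ (Theorem~\ref{th:rev}).
\item For $n\geq4$, an equivariant model is toric near $o$ if and only if the $G$-module $\C^\Sigma$ is multiplicity free or $|\Sigma|=2$. The stationary model is toric near $o$ if and only if $\C^\Sigma$ modulo constants is multiplicity free (Theorem~\ref{th:equiv}).
\end{itemize}
The positive statements for $k=2$ are due to \cite{ZS,Z,MOZ}, and those for multiplicity free $\C^\Sigma$ amount to the usual Fourier argument. We include them to make the classification complete.

Section~\ref{sec:cum} extends tree cumulants to arbitrary state spaces, and Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:class} contains the classification. In Section~\ref{sec:det} we find a second special property of two hidden states: all moments are principal minors of a single $n\times n$ matrix.

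\section{Tree cumulants for arbitrary state spaces}\label{sec:cum}

\subsection{Definition and basic facts}

For $I\subseteq[n]$ let $T(I)$ be the smallest subtree containing $I$. A partition of $I$ is a \emph{tree partition} if the subtrees spanned by its blocks have no node in common. The set of tree partitions of $I$ is denoted by $\cT(I)$. For $f_I=(f_i)_{i\in I}$ with $f_i\in F_i$, write $\mu(f_I)=\E\prod_{i\in I}f_i(X_i)$. The \emph{tree cumulants} are the multilinear forms $\tc(f_I)$ determined recursively by
\begin{equation}\label{eq:mc}
\mu(f_I)\quad=\quad\sum_{\nu\in\cT(I)}\ \prod_{B\in\nu}\tc(f_B).
\end{equation}
These are the $L$-cumulants of the variables $f_i(X_i)$ for the lattice $\cT(I)$; see \cite[Section~4]{Z}. For $|I|=2$ and $|I|=3$ they are central moments.

Let $F_i^0\subset F_i$ consist of the functions of $\pi_i$-mean zero, and put $F_I^0=\bigotimes_{i\in I}F_i^0$. The restrictions of $\mu$ to the spaces $F_I^0$, $I\neq\emptyset$, are affine coordinates on $\A$ with origin $o$. Since \eqref{eq:mc} is unitriangular, the restrictions of $\tc$ are polynomial coordinates with the same origin.

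\begin{prop}\label{prop:edge}
Let $P\in\A$, and let $A|B$ be the split of $[n]$ given by an edge $e$.
\begin{itemize}
\item[(i)] The rank of the flattening $[p(x_A,x_B)]$ exceeds by exactly one the rank of the matrix $[\tc(f_I,f_J)]$, where $\emptyset\neq I\subseteq A$, $\emptyset\neq J\subseteq B$, and $f_I,f_J$ run through bases of $F_I^0,F_J^0$.
\item[(ii)] Replacing $P$ by $\lambda P+(1-\lambda)P_A\otimes P_B$, where $P_A$ and $P_B$ are the margins, multiplies $\tc(f_I)$ by $\lambda$ if $e$ lies in $T(I)$ and leaves it unchanged otherwise.
\end{itemize}
\end{prop}
\begin{proof}
In a tree partition of $I\cup J$, at most one block meets both $A$ and $B$. The partitions with no such block contribute $\mu(f_I)\mu(f_J)$ to \eqref{eq:mc}. This proves (ii).

Suppose that the crossing block is $I'\cup J'$. The remaining blocks in $A$ must span disjoint subtrees that avoid the paths from $I'$ to $e$. This condition does not involve $J'$, and likewise on the other side. Hence
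$$
\mu(f_I,f_J)-\mu(f_I)\mu(f_J)\quad=\quad\tc(Lf_I,L'f_J)
$$
for linear operators $L$ on $\bigoplus_IF_I^0$ and $L'$ on $\bigoplus_JF_J^0$, which depend on $P$ and are unitriangular with respect to inclusion. The left-hand side is the Schur complement of the entry $\mu(f_\emptyset)=1$ in the flattening, which proves (i).
\end{proof}

Thus tree cumulants lower the ranks of all edge flattenings simultaneously. For two hidden states the new ranks are at most one, which explains the binomial equations in \cite{Z}. The map in (ii) is known in genetics as recombination. For interval partitions, its linearization by M\"obius inversion appears in \cite{BB}.

\subsection{Markov processes on trees}

For an edge $e=(v,w)$ directed away from the root, write
$$
M_eh=\E[h(Y_w)|Y_v],\qquad R_eh=M_eh-\E h(Y_w).
$$
Then $R_e1=0$ and $\E R_eh=0$.

\begin{prop}\label{prop:param}
Let $|I|\geq2$, and let $r(I)$ be the node of $T(I)$ nearest to the root. Put $h_i=f_i$ for $i\in I$. At any other node $v$ of $T(I)$ put
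$$
h_v\quad=\quad\prod_{w}R_{(v,w)}h_w,
$$
where $w$ runs through the children of $v$ in $T(I)$. Then $\tc(f_I)=\E h_{r(I)}$.
\end{prop}
\begin{proof}
Put $f_i=1$ for $i\notin I$. The moment $\mu(f_I)$ is computed by the same recursion on all of $T$, with $M_e$ in place of $R_e$. Substitute $M_eh=R_eh+\E h$ and expand. We get a sum over the sets of edges on which $R_e$ is chosen, and each summand is a product over the components of the corresponding forest.

An isolated inner node contributes $1$, and an isolated leaf contributes $\E f_i$. A larger component contributes zero if one of its bottom nodes is not in $I$, because $R_e1=0$. It also contributes zero if its top node has only one child, because $\E R_eh=0$. The remaining components are the subtrees $T(B)$ with $B\subseteq I$ and $|B|\geq2$. Hence the proposed values satisfy \eqref{eq:mc}.
\end{proof}

The proposition is a polynomial identity, so it also holds for complex parameters. In (M1)--(M3) the positive parameters are Zariski dense in the corresponding complex affine space. Therefore $V$ is irreducible and contains the images of all complex parameters.

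\section{Toric coordinates are cumulant coordinates}\label{sec:main}

\subsection{Graded algebras}

Call a finitely generated domain $\cR$ over $\C$ \emph{positively graded} if it is $\Z^s$-graded, with generators whose degrees are nonzero and have nonnegative entries. The total degree is the sum of these entries. Let $\mm$ be the homogeneous maximal ideal and $\widehat\cR$ the completion at $\mm$. This completion is the product of the graded pieces, so it is a domain.

The next lemma rests on the fact that all maximal tori of a linear algebraic group are conjugate \cite[11.3]{Bo}. For related uses of this fact for monoid algebras and for singularities, see \cite{Gu,HM}.

\begin{lem}\label{lem:rigid}
Let $\cR$ be positively graded. It has a minimal system of homogeneous generators $g_1,\ldots,g_N$ with the following properties.
\begin{itemize}
\item[(i)] If $\operatorname{Spec}\cR$ is toric near $\mm$, then the ideal of relations among the $g_j$ is generated by binomials.
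\item[(ii)] If a torus of dimension $d$ acts faithfully on $\widehat\cR$, and algebraically on each $\cR/\mm^j$, then a torus of dimension at least $d$ acts faithfully on $\cR$ by rescaling the $g_j$.
\end{itemize}
\end{lem}
\begin{proof}
Let $D\geq1$ bound the total degrees of the generators and relations in a minimal homogeneous presentation. These degrees do not depend on the presentation. Put $Q=\cR/\mm^{D+1}$. The map $\cR\to Q$ is injective in total degrees at most $D$.

The grading defines a torus in the linear algebraic group $\operatorname{Aut}(Q)$. Let $\TT$ be a maximal torus containing it. Choose eigenvectors of $\TT$ in $\mm Q$ whose classes form a basis of $\mm/\mm^2$. They are homogeneous, and they lift to minimal homogeneous generators $g_j$ of $\cR$. A relation of total degree at most $D$ holds in $\cR$ if and only if it holds in $Q$. Hence its components of each $\TT$-weight are again relations, and so $\TT$ acts on $\cR$.

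A torus as in (ii) acts faithfully on $\mm/\mm^2$, because an element acting trivially there is both unipotent and semisimple on each $\cR/\mm^j$. Conjugacy gives $\dim\TT\geq d$, which proves (ii).

For (i) it suffices to find some torus in $\operatorname{Aut}(Q)$ with one-dimensional weight spaces. By conjugacy $\TT$ then has this property too. So any two monomials in the $g_j$ of the same weight and of total degree at most $D$ are proportional, and the relations are generated by binomials.

Suppose that $\widehat\cR$ is the completion of a semigroup algebra $\C[S]$ at a point $z$, where $S$ generates a lattice $\Lambda$. Let $\Lambda_z$ be the group generated by the elements of $S$ whose monomials do not vanish at $z$. After localizing we may assume that $\Lambda_z\subseteq S$. Then $\bar S=S/\Lambda_z$ has no nonzero units. Let $\Lambda'$ be the saturation of $\Lambda_z$ in $\Lambda$. The extension $\C[\Lambda_z]\subseteq\C[\Lambda']$ is \'etale, and any projection of $\Lambda$ onto $\Lambda'$ gives
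$$
\C[S]\otimes_{\C[\Lambda_z]}\C[\Lambda']\quad\simeq\quad\C[\bar S\times\Lambda'].
$$
So $\widehat\cR$ is the completion of $\C[\bar S\times\mathbb{N}^r]$ at the ideal of all nonconstant monomials, where $r$ is the rank of $\Lambda'$. This algebra embeds in its completion, so it is a domain. Hence the group generated by $\bar S\times\mathbb{N}^r$ is torsion free, and its dual torus acts on $Q$ with one-dimensional weight spaces.
\end{proof}

Call a nonzero element of $\cR$ \emph{isolated} if it spans a graded piece.

\begin{cor}\label{cor:test}
Suppose that $\operatorname{Spec}\cR$ is toric near $\mm$.
\begin{itemize}
\item[(i)] Products of isolated elements are linearly independent whenever no two of them are proportional.
\item[(ii)] If $g_j$ is algebraic over the field generated by some isolated elements, then a positive power of $g_j$ is proportional to a Laurent monomial in them.
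\end{itemize}
\end{cor}
\begin{proof}
Rescale the $g_j$ so that they all equal $1$ at some point. Their ideal of relations is then prime and generated by differences of monomials. So $\cR$ is a semigroup algebra and the $g_j$ are characters of a torus. Each graded piece is spanned by characters, so isolated elements are multiples of characters. Both claims now follow from the linear independence of distinct characters.
\end{proof}

\subsection{The main theorem}

We use the following conditions on an irreducible variety $V\subseteq\A$ containing $o$.
\begin{itemize}
\item[(A1)] For every edge, $V$ is stable under the maps of Proposition~\ref{prop:edge}(ii).
\item[(A2)] $V$ is stable under multiplying all $\tc(f_i)$, $f_i\in F_i^0$, by a common scalar, while the higher tree cumulants are kept fixed.
\end{itemize}
A third condition refers to a decomposition $F_i^0=\bigoplus_aU_a$. We take a single summand in (M1), irreducible $G$-modules in (M2), and the complexified eigenspaces in (M3).
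\begin{itemize}
\item[(A3)] For each $i$ and $a$, $V$ is stable under multiplying by a common scalar all tree cumulants that have an argument $f_i\in U_a$.
\end{itemize}

\begin{lem}\label{lem:cond}
The models (M1)--(M3) satisfy (A1)--(A3).
\end{lem}
\begin{proof}
For (A1), replace $M_eh$ by $\lambda M_eh+(1-\lambda)\E h$. Now let $e$ be the edge at the leaf $i$. For (A2), add the constant $(\lambda-1)\tc(f)$ to $M_ef$ for each $f\in F_i^0$ and each $i$; this does not change $R_e$. For (A3), compose $M_e$ with the map that rescales $U_a$ and fixes the constants and the other summands. Each operation preserves the complex parameter space and, by Proposition~\ref{prop:param}, has the required effect.
\end{proof}

All these operations are diagonal in the tree cumulants, so any collection of them defines a grading of the coordinate ring $\C[V]$.

\begin{thm}\label{th:main}
Let $T$ be trivalent and let $V$ satisfy (A1) and (A2).
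\begin{itemize}
\item[(i)] $V$ is toric near $o$ if and only if it is toric after a linear change of the tree cumulants.
\item[(ii)] If a torus of dimension $d$ acts on the completed local ring of $V$ at $o$ as in Lemma~\ref{lem:rigid}(ii), then a torus of dimension at least $d$ acts faithfully on $V$ by linear maps of the tree cumulants.
\end{itemize}
\end{thm}
\begin{proof}
Let $E$ be the set of edges. The two conditions give $\C[V]$ a positive grading by $\Z\times\Z^E$, whose homogeneous maximal ideal is the point $o$. Cumulants of order one have degree $(1,0)$. For $|I|\geq2$, the degree of $\tc(f_I)$ is $(0,\delta_I)$, where $\delta_I$ is the indicator vector of the edges of $T(I)$.

We claim that no product of two or more cumulants has one of these degrees. This is clear for $(1,0)$. A product of degree $(0,\delta_I)$ would decompose $T(I)$ into subtrees $T(B)$, $|B|\geq2$, with no edge in common. Each of them uses at least two of the three edges at any inner node that it contains. Hence they have no node in common either. As $T(I)$ is connected, there is only one factor.

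So in each of these degrees $\C[V]$ consists of linear forms in the tree cumulants, and the generators $g_j$ of that degree form a basis. There are no minimal generators in other degrees. Complete the $g_j$ to a system of linear coordinates by forms that vanish on $V$. Both statements now follow from Lemma~\ref{lem:rigid}, the converse in (i) being trivial.
\end{proof}

Part (ii) also applies to models that are not toric: no coordinates around $o$ reveal a multigrading of higher rank than tree cumulants do. By part (i), the linear test of \cite{KV}, applied in tree cumulants, decides the nonlinear question.

\section{The classification}\label{sec:class}

\subsection{General Markov models and secant varieties}

Let $\operatorname{Sec}_j\subseteq\A$ be the closure of the set of mixtures of $j$ product distributions.

\begin{thm}\label{th:gm}
The general Markov model on any tree is toric near $o$ if and only if $k=2$ or $V=\A$. More generally, an irreducible variety $V\neq\A$ that satisfies (A3) and contains $\operatorname{Sec}_3$ is not toric near $o$.
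\end{thm}
\begin{proof}
Let $k=2$. Refine $T$ to a trivalent tree, with identity matrices on the new edges, and use the cumulants of that tree. For an inner node $v$, let $\xi_v$ be $Y_v$ standardized to mean zero and variance one. Then $\xi_v^2=1+\gamma_v\xi_v$, where $\gamma_v$ is the skewness. We have $R_e\xi_w=\rho_e\xi_v$ on an inner edge $e=(v,w)$, and $R_ef=a_i(f)\xi_v$ on an edge $e=(v,i)$. By Proposition~\ref{prop:param},
$$
\tc(f_I)\quad=\quad\prod_{i\in I}a_i(f_i)\prod_e\rho_e\prod_v\gamma_v ,
$$
where $e$ runs through the inner edges lying in $T(I)$, and $v$ through the nodes of valency three in $T(I)$. On a new edge $\rho_e=1$ and the two skewnesses agree. Apart from this, the parameters shown and the cumulants of order one vary over an open set. So $V$ is toric.

For $k\geq3$, identity matrices on the inner edges show that $\operatorname{Sec}_3\subseteq V$. It remains to prove the second statement. Grade $\C[V]$ by (A3), and suppose that $V$ is toric near $o$. By Lemma~\ref{lem:rigid}, $V$ is toric in the coordinates $g_j$, so it is smooth wherever all of them are nonzero.

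If $P\in\operatorname{Sec}_2$, then $V$ contains the line from $P$ to any product distribution. These lines span $\A$, so the tangent space of $V$ at $P$ is the whole space. As $V\neq\A$, the point $P$ is singular. Since $\operatorname{Sec}_2$ is irreducible, some $g_j$ vanishes on all of it. But $\operatorname{Sec}_2$ contains the line from $o$ to any product distribution. Hence a polynomial representing $g_j$ has zero differential at $o$. Thus $g_j\in\mm^2$, which contradicts minimality.
\end{proof}

The second statement also covers mixtures of general Markov models on two or more trees, even when $k=2$.

\subsection{Time-reversible models}

We begin in slightly greater generality. Suppose that every node has distribution $\pi$, that $F^0=\bigoplus_aU_a$ is the space of complex functions of mean zero, and that $M_e$ acts on $U_a$ by a free parameter $\lambda_{e,a}$. Then $R_e=\sum_a\lambda_{e,a}\operatorname{pr}_a$, where $\operatorname{pr}_a$ projects onto $U_a$ along the constants and the other summands. Cumulants of order one vanish on $F^0$, and for $|I|\geq2$ Proposition~\ref{prop:param} gives
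\begin{equation}\label{eq:N}
\tc(f_I)\quad=\quad\sum_\ell N_\ell(f_I)\,\lambda^\ell,\qquad\lambda^\ell=\prod_{e}\lambda_{e,\ell(e)}.
\end{equation}
Here $\ell$ runs through the labellings of the edges of $T(I)$ by the indices $a$. The form $N_\ell$ on $F_I^0$ is computed by the recursion with $\operatorname{pr}_{\ell(e)}$ in place of $R_e$, so it does not depend on the parameters. Consider the following condition.
\begin{itemize}
\item[(N)] For every $I$, the nonzero forms $N_\ell$ are linearly independent.
\end{itemize}
If (N) holds, extend these forms to a basis of the dual of $F_I^0$. Each coordinate of $\tc$ in this basis is zero or a monomial $\lambda^\ell$, so the model is toric.

\begin{thm}\label{th:rev}
Let $V$ be a time-reversible model on a trivalent tree.
\begin{itemize}
\item[(i)] $V$ is toric near $o$ if and only if (N) holds.
\item[(ii)] Suppose that $n\geq4$ and that every $U_a$ is a line. Then $V$ is toric near $o$ if and only if one of the following holds.
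\begin{itemize}
\item[(a)] $\Sigma=\Z_2^p$, the distribution $\pi$ is uniform, and the $U_a$ are spanned by the nontrivial characters.
\item[(b)] $\Sigma=\Z_2^p\sqcup\Z_2^q$ with $p,q\geq0$, and $\pi$ is constant on each part. One $U_a$ is spanned by the centred indicator of a part. The others are spanned by the nontrivial characters of the parts, extended by zero.
\end{itemize}
\end{itemize}
\end{thm}
\begin{proof}
(i) Suppose that $V$ is toric near $o$. Grade $\C[V]\subseteq\C[\lambda]$ by (A1) and (A3). For $f_i,f_j\in U_a$, the covariance $\tc(f_i,f_j)$ is a constant multiple of $c_{ij}=\prod_e\lambda_{e,a}$, the product along the path from $i$ to $j$. So $c_{ij}$ is isolated. For suitable leaves, $\lambda_{e,a}^2$ equals $c_{ij}c_{il}/c_{jl}$ if $e$ ends at the leaf $i$, and equals $c_{il}c_{jr}/(c_{ij}c_{lr})$ if $e$ is an inner edge. Hence every $g_j$ is algebraic over the field of covariances.

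By Corollary~\ref{cor:test}(ii) and unique factorization in $\C[\lambda]$, every $g_j$ is a multiple of a monomial in $\lambda$. As in the proof of Theorem~\ref{th:main}, the space $\{\tc(f):f\in F_I^0\}$ is spanned by some of the $g_j$. It is therefore spanned by monomials, and by \eqref{eq:N} it contains each $\lambda^\ell$ with $N_\ell\neq0$. This is (N).

(ii) Let $u_a$ be a real unit vector spanning $U_a$, and put $C_{abc}=\E_\pi[u_au_bu_c]$. Then $u_au_b=\delta_{ab}+\sum_cC_{abc}u_c$. We claim that (N) is equivalent to:
\begin{equation}\label{eq:star}
\text{for all $a,b$ there is at most one $c$ with }C_{abc}\neq0.
\end{equation}
If \eqref{eq:star} holds, the labels at the leaves determine at most one $\ell$ with $N_\ell\neq0$, and (N) follows. Conversely, take a quartet $12|34$ with leaf labels $a,b,a,b$. The labelling with $c$ on the central path has value $C_{abc}^2$ at $(u_a,u_b,u_a,u_b)$. All these forms lie in a space of dimension one, so (N) implies \eqref{eq:star}.

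The bases in (a) and (b) satisfy \eqref{eq:star}. It remains to show that there are no others.

Suppose first that $u_a^2=1$ for all $a$. Choose signs so that all $u_a$ equal $1$ at one fixed state. By \eqref{eq:star}, they form together with $1$ a group $\Z_2^p$ of order $|\Sigma|$. They separate the states, so evaluation identifies $\Sigma$ with the dual group. All nontrivial characters have mean zero, so $\pi$ is uniform. This is (a).

Otherwise $u_a^2=1+Cu_c$ for some $a,c$ and some $C\neq0$. Put $s=u_c$. If $c=a$, then $s$ takes two values, whose absolute values differ. If $c\neq a$, then $u_as=Cu_a$, so $s=C$ where $u_a\neq0$ and $s=-1/C$ elsewhere. In both cases $s$ has two level sets $\Sigma_1,\Sigma_2$ and vanishes nowhere.

We show that each $u_b\neq s$ is supported on one level set. If not, then $su_b=C'u_d$ with $C'\neq0$ and $d\notin\{b,c\}$, and hence $su_d=C'u_b$. So $s^2=C'^2$ on the support of $u_b$, which makes $|s|$ constant. Therefore $c\neq a$, and the support of $u_a$ is exactly one level set. In particular $a\notin\{b,d\}$. The products $u_au_b$ and $u_au_d$ are nonzero, proportional and of mean zero, so both are multiples of one $u_g$. Then $C_{agb}$ and $C_{agd}$ are both nonzero, contradicting \eqref{eq:star}.

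Consequently the $u_b$ supported on $\Sigma_j$, together with its indicator, form an orthogonal basis of the functions on $\Sigma_j$. For such $u_b$ we have $C_{bbc}\neq0$, so $u_b^2=1+C_{bbc}s$ is constant on $\Sigma_j$. The product of two different ones is a multiple of a third. The first argument now applies to each $\Sigma_j$, and gives (b).
\end{proof}

\begin{exmp}
Let $\Sigma=\{A,G,C,T\}$ with fixed base frequencies. Let $s$ be the centred indicator of $\{A,G\}$, and let $u,v$ be nonzero centred functions supported on $\{A,G\}$ and $\{C,T\}$ respectively. The Tamura--Nei model has eigenvectors $s,u,v$ (see \cite{CHT}). On a trivalent tree with $n\geq4$ it is therefore toric near $o$ exactly when $\pi_A=\pi_G$ and $\pi_C=\pi_T$. The model F81 has a single eigenspace and is always toric.

The model F84 has eigenspaces $U_1=\langle s\rangle$ and $U_2=\langle u,v\rangle$. Suppose that $\pi_A\neq\pi_G$. Take the caterpillar with seven leaves and attach two new leaves to each of them, by edges labelled $2$. Since $uv=0$, the resulting forms $N_\ell$ lie in a space of dimension $2^7=128$. There are $140$ labellings of the caterpillar in which no two edges labelled $1$ meet. For each of them $N_\ell(u,\ldots,u)\neq0$, because $\E u^3$ and $\E u^2s$ are nonzero. So (N) fails, and F84 is not toric near $o$ on this tree.
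\end{exmp}

\subsection{Equivariant models}

Write $F=\C^\Sigma=\C1\oplus F^0$.

\begin{thm}\label{th:equiv}
Let $T$ be any tree with $n\geq4$ leaves.
\begin{itemize}
\item[(i)] The stationary equivariant model is toric near $o$ if and only if the $G$-module $F^0$ is multiplicity free.
\item[(ii)] The equivariant model is toric near $o$ if and only if $F$ is multiplicity free or $|\Sigma|=2$.
\end{itemize}
In the positive cases the model is toric after a linear change of the tree cumulants of $T$ or of a trivalent refinement.
\end{thm}
\begin{proof}
Suppose that $F^0$ is multiplicity free. By Schur's lemma, the stationary model has the form \eqref{eq:N}. In the recursion for $N_\ell$, the function passed up through an edge $e$ lies in $U_{\ell(e)}$ and depends equivariantly on the arguments below $e$. Project the tensor product of these arguments onto its $U_a$-isotypic component. This leaves $N_\ell$ unchanged if $\ell(e)=a$ and kills it otherwise. Doing so for every edge isolates a single $N_\ell$, so (N) holds.

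If $F$ is multiplicity free, then $G$ is transitive and the equivariant model is already stationary. The only other action with $|\Sigma|=2$ is the trivial one, which is covered by Theorem~\ref{th:gm}. This proves sufficiency in both parts.

For necessity, grade $\C[V]$ by (A2) and (A3). Fix two or three leaves and an irreducible summand of $F^0$ at each. The corresponding piece of degree zero for (A2) contains no products, so it is spanned by the cumulants with arguments in these summands. The form $\tc$ is $G$-invariant. Hence, if the summands carry only one invariant multilinear form up to scale, any such nonzero cumulant is isolated.

\emph{Case 1: an irreducible module $U$ has multiplicity $m\geq2$ in $F^0$.} Then so has its dual $U^*$. Choose $u\in U$ and $u^*\in U^*$ with nonzero pairing, and let $u_1,\ldots,u_m$ and $u_1^*,\ldots,u_m^*$ be their copies in the summands. Label four leaves so that some node $v$ separates $\{1,2\}$ from $\{3,4\}$. Consider the $2m\times2m$ matrix with entries
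$$
\operatorname{Cov}\big(u_a(X_i),u_b^*(X_j)\big),
$$
where the rows are indexed by $i\in\{1,2\}$ and $a$, and the columns by $j\in\{3,4\}$ and $b$.

By Schur's lemma, $\E[u_a(X_i)|Y_v]$ lies in the span of $1,u_1,\ldots,u_m$. So this matrix has rank at most $m$ on $V$. Every matrix of rank at most $m$ occurs, already in the stationary model: take identity matrices on the inner edges, and arbitrary equivariant endomorphisms of $F^0$ at the four leaves. In particular the entries are isolated.

The $(m+1)!$ terms of a minor of size $m+1$ are linearly dependent. No two of them are proportional, because a matrix of ones with a single zero has rank $2\leq m$. By Corollary~\ref{cor:test}(i), neither the stationary nor the full model is toric near $o$. This completes (i).

\emph{Case 2: $F^0$ is multiplicity free, $F$ is not, and $|\Sigma|\geq3$.} Then $G$ has exactly two orbits, and one of them, $\Sigma_1$, has more than one element. Let $s\in F^0$ be its centred indicator. Take a nontrivial irreducible module of functions supported on $\Sigma_1$, and in it a function $u$ such that $u\bar u$ has average $1$ on $\Sigma_1$.

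Let $v$ be the node where the paths between the leaves $1,2,3$ meet, and let $p=\Pr(Y_v\in\Sigma_1)$. Conditional expectation from the leaf $i$ to $v$ multiplies $u$ by some $\alpha_i$, $\bar u$ by some $\beta_i$, and $s$, modulo constants, by some $\sigma_i$. Indicating leaves by subscripts, we obtain the isolated elements
\begin{align*}
a_{ij}&=\tc(s_i,s_j)=p(1-p)\sigma_i\sigma_j,\\
b&=\tc(u_2,\bar u_3)=p\,\alpha_2\beta_3,\\
c&=\tc(s_1,u_2,\bar u_3)=p(1-p)\sigma_1\alpha_2\beta_3,\\
d&=\tc(s_1,s_2,s_3)=p(1-p)(1-2p)\sigma_1\sigma_2\sigma_3.
\end{align*}
The products $a_{23}c^2$, $bcd$ and $a_{12}a_{13}b^2$ are in the ratio $(1-p):(1-2p):p$, so
$$
a_{23}c^2\quad=\quad bcd+a_{12}a_{13}b^2.
$$
In the full model $p$ varies, so no two of them are proportional. Corollary~\ref{cor:test}(i) completes (ii).
\end{proof}

\begin{exmp}
In the strand symmetric model \cite{CS}, the group $\Z_2$ exchanges $A$ with $T$ and $C$ with $G$. The sign representation occurs twice, so for $n\geq4$ the model is not toric near $o$, even with fixed base frequencies.

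Now add to the Jukes--Cantor model, or to either Kimura model, a fifth state fixed by the group, such as a gap. The module $F$ contains the trivial representation twice, but $F^0$ is multiplicity free. So the stationary model is toric on every tree and for every gap frequency. For $n\geq4$ this is lost when the gap frequency is free at each node.
\end{exmp}

\begin{rem}
The negative results do not exclude birational maps that fail to be isomorphisms near $o$, such as the Cremona linearizations in \cite{CCMRZ}. We also make no claim of necessity in Theorem~\ref{th:equiv} when $n=3$.
\end{rem}

\section{Binary hidden processes and determinants}\label{sec:det}

Tree cumulants depend on the tree. With two hidden states, however, the models of all trees fit into one small family. A binary vector is called \emph{determinantal} if $\Pr(X_i=1\text{ for all }i\in I)=\det K_I$ for all $I$, where the $K_I$ are the principal submatrices of a matrix $K$, not necessarily symmetric. Related results are known for one-dependent processes \cite{BDF}, which are determinantal, and for planar Ising models without external field, whose boundary moments are Pfaffians \cite{GBK}.

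Draw the rooted tree $T$ in the plane and number its leaves from left to right. Let $i\wedge j$ be the last common ancestor of $i$ and $j$.

\begin{thm}\label{th:det}
Consider a Markov process on $T$ whose inner nodes take the values $0$ and $1$. Given $f_i\in F_i$, put $K_{ii}=\E f_i$ and
$$
K_{ij}\quad=\quad
\begin{cases}
\E f_i-\E[f_i\,|\,Y_{i\wedge j}=1]&\text{if }i<j,\\
\E f_i-\E[f_i\,|\,Y_{i\wedge j}=0]&\text{if }i>j,
\end{cases}
$$
with conditional expectations computed from the transition matrices. Then $\mu(f_I)=\det K_I$ for every $I\subseteq[n]$.
\end{thm}
\begin{proof}
We use induction on rooted trees, the case of a single leaf being trivial. Fix the transition matrices and vary the probability $p$ that the root equals $1$. In row $i$ of $K$ only the common term $\E f_i$ changes, and it is affine in $p$. So $K$ moves along a line in a direction of rank at most one, and $\det K_I$ is affine in $p$. The same is true of $\mu(f_I)$. It therefore suffices to treat $p=0$ and $p=1$.

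If $p=0$, then $K_{ij}=0$ whenever $i>j$ lie below different children of the root. So $K_I$ is block triangular, and its diagonal blocks are the corresponding matrices of the subtrees at the children. These subtrees are independent, so the claim follows by induction. The case $p=1$ is the same, with $i<j$.
\end{proof}

\begin{cor}
Let the leaves be binary. If $k=2$, then every distribution of a Markov process on $T$ is determinantal at the leaves. Hence the models of all trees lie in one irreducible variety $\mathcal{D}_n$ of dimension at most $n^2-n+1$, the closure of the set of vectors of principal minors. If $k\geq3$ and $n\geq4$, then the general Markov model does not lie in $\mathcal{D}_n$.
\end{cor}
\begin{proof}
Take $f_i=X_i$ in Theorem~\ref{th:det}. The dimension bound holds because conjugation by diagonal matrices preserves principal minors.

If the last claim failed, taking margins would give $\operatorname{Sec}_3\subseteq\mathcal{D}_4$. For four binary variables $\operatorname{Sec}_3$ has dimension $13$ \cite{CGG}, so the two varieties would coincide. But $\mathcal{D}_4$ contains the two-state tree distribution in which $X_1=X_3$ and $X_2=X_4$ are independent fair coins. Its flattening $12|34$ has rank four, so it is not in $\operatorname{Sec}_3$.
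\end{proof}

In particular, the relations among principal minors found in \cite{LS} hold for the two-state general Markov model whatever the tree.

\end{document}
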